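# In High Dimension, the Minima Determine the Round Complexity of Federated Quadratics Whose Hessians Are Random Rotations of One Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Wang, Chen and Ji proposed to measure data heterogeneity by the positions of the local and global minima. We show that these positions determine the number of communication rounds for quadratic objectives whose Hessians are independent uniform rotations of one matrix. The results hold as the dimension $d\to\infty$, with the number of workers, the number of rounds and the spectral bounds fixed. Let $b$ be the distance from the average of the local minima to the global minimum, and let $s^2$ be the sample variance of the local minima. Once that average is known, the least squared error that any protocol with $o(d^2)$ bits can reach in $R$ further rounds is exactly $b^2\big(b^2/(b^2+s^2)\big)^R$, whatever the condition number. The lower bound does not restrict what workers compute or how they encode it. In the same model, we find the convergence point of Federated Averaging (FedAvg). For $b\ge s$, we also show that FedAvg with tuned constant parameters, started at the average, needs $\Theta(nb^4/s^4)$ rounds with $n$ workers to halve its error, and $\Theta(b^4/s^4)$ rounds with stable two-stage learning rates.**

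***Index Terms*—Federated Learning, Data Heterogeneity, Communication Complexity**

## I. Introduction

Suppose that $n\ge2$ workers wish to solve

$$\min_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\tfrac12(x-x_i^*)^TA_i(x-x_i^*),\quad A_i\succ0. \tag{1}$$

The global minimum is $x^*=(\sum_iA_i)^{-1}\sum_iA_ix_i^*$. One aggregation of fully trained local models gives $x_{\rm avg}=\frac1n\sum_ix_i^*$ instead.

Wang et al. [1] observed that $x_{\rm avg}=x^*$ when the Hessians are equal, however large the gradient divergence is. They argued that the need for communication should depend on the workers' destinations, that is, on their minima. They supported this with an analysis of FedAvg [2], but their rates still contain the extreme eigenvalues of the $A_i$. This leaves open whether the minima themselves determine how many rounds are needed. We answer this question in the following model.

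*Assumption 1 (Random Eigenbases):* $A_i=O_i\Lambda_iO_i^T$, where the $O_i$ are independent and uniform on $SO(d)$. Each $\Lambda_i$ is deterministic and diagonal with entries in $[\mu,L]$, $\mu>0$, and their empirical distribution converges weakly to $\nu_i$. The $x_i^*$ are deterministic and all $\langle x_i^*,x_j^*\rangle$ converge. The numbers $n,\mu,L$ are fixed as $d\to\infty$.

All limits are taken as $d\to\infty$, in probability when the quantity is random. Put

$$s^2=\lim\frac1{n-1}\sum_i\|x_i^*-x_{\rm avg}\|^2,\qquad b^2=\lim\|x^*-x_{\rm avg}\|^2,\qquad \chi=\frac{b^2}{s^2}. \tag{2}$$

*Assumption 2 (Common Spectrum):* $\nu_1=\dots=\nu_n=\nu$, and $s>0$.

The shape of $\nu$ is arbitrary. Under both assumptions, the limit $b^2$ exists and we prove the following.

- After the first aggregation, each round multiplies the optimal squared error by exactly $\chi/(1+\chi)$. The optimum is over all protocols with $o(d^2)$ bits, and one vector per worker per round attains it (Theorem 1).
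- The convergence point of FedAvg has an explicit limiting error, which is never larger than $b$ (Theorem 3).
- For $\chi\ge1$, FedAvg with tuned constant parameters, started at $x_{\rm avg}$, halves its error in $\Theta(n\chi^2)$ rounds. A stable global learning rate saves a factor of order $n$ and no more (Theorem 4).

Theorem 2 gives the exact optimal error without Assumption 2, where it is no longer a function of the minima alone.

## II. Related Works

The fixed point of FedAvg on quadratics is described in [1], [4], [5], and its exact worst-case bias is found in [6]. The benefit of local steps has mainly been explained through Hessian similarity, $\|A_i-A_j\|\le\delta$ [7], [8]. For $\delta\ge\mu$, $O(\sqrt{\delta/\mu}\log(1/\epsilon))$ rounds then suffice [9]. Our model includes problems with arbitrarily large $\delta/\mu$ and bounded $\chi$ (Corollary 1).

Arjevani and Shamir [3] proved the matching worst-case lower bound for algorithms that obey a linear-span restriction. Without that restriction they treated a single round, and they asked for a bound for several rounds. Corollary 2 gives one.

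Random matrix analyses of distributed averaging appear in [10]. Average-case optimality within classes of first-order methods is studied in [11], [12].

The algorithm that attains our bound is known. It is expectation propagation [13] with scalar precisions, a method applied to federated learning in [14]. For two workers it is FedSplit [5] with a particular step size, and a linear instance of vector approximate message passing [15]. Expanding an inverse in alternating centered products is a standard device of free probability [16]. Publishing intermediate values in a round lower bound comes from pointer chasing [17]. Our contributions are the converse for unrestricted protocols, the expression of the optimum through the minima, and the results on FedAvg.

## III. Motivation: Aligned Eigenbases Can Mislead

In one round of FedAvg, each worker takes $K$ gradient steps of size $\gamma\le1/L$. The server applies the mean update with global learning rate $\eta$, where $\eta=1$ is plain averaging. With $\phi_K(a)=1-(1-\gamma a)^K$, this is

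$$\bar x^{r+1}=\bar x^r-\frac\eta n\sum_i\phi_K(A_i)(\bar x^r-x_i^*). \tag{3}$$

For a positive continuous function $\phi$ on $[\mu,L]$, define

$$x(\phi)=\Big(\sum_i\phi(A_i)\Big)^{-1}\sum_i\phi(A_i)x_i^*. \tag{4}$$

The convergence point of (3) is $\hat x_K=x(\phi_K)$, and $\hat x_1=x^*$.

The inequality $\|\hat x_K-x^*\|\le\|x_{\rm avg}-x^*\|$ is stated in [1, Eq. (17)]. It can fail, even with a common spectrum. Take $n=d=3$, let the $A_i$ be the cyclic shifts of $\mathrm{diag}(1,2,3)$, and let the $x_i^*$ be the same shifts of $(1,-2,1)$. Then $x_{\rm avg}=x^*=0$, but every coordinate of $\hat x_2$ equals $-\gamma/(6-7\gamma)$.

This example relies on an alignment between the eigenvectors and the minima. Assumption 1 removes such alignments.

## IV. Theoretical Results

### A. Weighted Averages of the Minima

*1) Preliminaries:* Write $\nu_i(F)=\int F\,d\nu_i$. Call $F(A_i)$ *centered* if $F$ is continuous and $\nu_i(F)=0$. A *word* is a sequence $w=(i_1,\dots,i_m)$ with $i_k\ne i_{k+1}$. Its length is $|w|=m$, and $S_w$ denotes the product $S_{i_m}\cdots S_{i_1}$. We use two published facts.

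- **(F1)** Asymptotic freeness [18], [19]. If $(i_1,\dots,i_m)$ is a nonempty word and each $F_k(A_{i_k})$ is centered, then $\frac1d\mathbb E\operatorname{tr}[F_1(A_{i_1})\cdots F_m(A_{i_m})]\to0$.
- **(F2)** Concentration [20, Thm. 5.17]. There is an absolute constant $c_0>0$ such that, for $d\ge3$ and every $\Phi:SO(d)\to\mathbb R$ that is $\ell$-Lipschitz in the Frobenius norm, a uniform $O$ satisfies $\mathbb P(\Phi(O)\ge\mathbb E\Phi+t)\le e^{-c_0dt^2/\ell^2}$.

Changing the sign of a column of $O_i$ leaves $A_i$ unchanged. Hence the law of $A_i$ is invariant under all orthogonal conjugations.

*Lemma 1 (Distinct Words Are Orthogonal):* Under Assumption 1, let $S_i=F_i(A_i)$ and $U_i=H_i(A_i)$ be centered. For words $w,w'$, possibly empty, and bounded deterministic vectors $v,v'$,

$$\langle S_wv,U_{w'}v'\rangle-\mathbf 1\{w=w'\}\,\langle v,v'\rangle\prod_{k=1}^{|w|}\nu_{i_k}(F_{i_k}H_{i_k})\to0.$$

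*Proof:* Let $M=S_w^TU_{w'}$. By invariance, $\mathbb EM=(\frac1d\mathbb E\operatorname{tr}M)I$. If exactly one word is empty, or their last letters differ, this normalized trace tends to zero by (F1).

If both words end in $i$, write the middle factor $S_iU_i$ as $\nu_i(F_iH_i)I$ plus a centered matrix. The centered part contributes $o(1)$ by (F1), and induction handles the other part. This gives the mean.

Finally, $v^TMv'$ is $O(1)$-Lipschitz in each $O_i$. Its variance is $O(1/d)$ by (F2) and the Efron–Stein inequality. ∎

*2) Expansion in Words:* Suppose that Assumption 2 also holds. Given $\phi$, let $\omega_\phi>0$ be the unique number for which

$$T_\phi=\frac{\phi}{\phi+\omega_\phi}\quad\text{satisfies}\quad\nu(T_\phi)=\frac1n.$$

Define

$$c(\phi,\psi)=\frac{n^2}{n-1}\operatorname{Cov}_\nu(T_\phi,T_\psi)=1-\frac{n^2}{n-1}\,\nu\big(T_\phi(1-T_\psi)\big). \tag{5}$$

Then $c_\phi:=c(\phi,\phi)\in[0,1)$, and $|c(\phi,\psi)|<1$ by Cauchy–Schwarz. Put $B_i=\phi(A_i)$, $v_i=x_i^*-x_{\rm avg}$ and

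$$S_i=\frac{nT_\phi(A_i)-I}{n-1}=I-\frac{n\omega_\phi}{n-1}(B_i+\omega_\phi I)^{-1}.$$

The $S_i$ are centered. Starting from $\xi_i^0=0$, define

$$\xi_i^{r+1}=S_i\Big(v_i-\sum_{j\ne i}\xi_j^r\Big),\qquad y^r=x_{\rm avg}+\sum_i\xi_i^r. \tag{6}$$

*Lemma 2 (Expansion):* Under Assumptions 1 and 2, for fixed $\phi,\psi$ and $r\ge0$,

$$\|x(\phi)-y^r\|^2\to\frac{s^2c_\phi^{\,r+1}}{1-c_\phi}, \tag{7}$$

$$\langle x(\phi)-x_{\rm avg},\,x(\psi)-x_{\rm avg}\rangle\to\frac{s^2c(\phi,\psi)}{1-c(\phi,\psi)}. \tag{8}$$

*Proof:* Let $\delta_i^m=\xi_i^m-\xi_i^{m-1}$. By induction,

$$\delta_i^m=(-1)^{m-1}\sum_{|w|=m,\ i_m=i}S_wv_{i_1}. \tag{9}$$

There are $(n-1)^{m-1}$ words of length $m$ with a given first letter, and $\frac1d\operatorname{tr}S_i^2\to c_\phi/(n-1)$. By Lemma 1, both $\sum_i\|\delta_i^m\|^2$ and $\|y^m-y^{m-1}\|^2$ therefore tend to $s^2c_\phi^m$. Likewise, the $m$th increments of the sequences built from $\phi$ and $\psi$ have inner product tending to $s^2c(\phi,\psi)^m$. Increments with different $m$ are asymptotically orthogonal.

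It remains to compare $y^r$ with $x(\phi)$. Let $e_i=x_i^*-y^r+\xi_i^r$, so that $\xi_i^{r+1}=S_ie_i$. Then $(I-S_i)e_i=x_i^*-y^r-\delta_i^{r+1}$, which means

$$\frac{n\omega_\phi}{n-1}e_i=(B_i+\omega_\phi I)(x_i^*-y^r-\delta_i^{r+1}).$$

Sum over $i$. Since $\sum_ie_i=(n-1)(x_{\rm avg}-y^r)$, the left side cancels the term $\omega_\phi\sum_i(x_i^*-y^r)$. Thus

$$x(\phi)-y^r=\Big(\sum_iB_i\Big)^{-1}\sum_i(B_i+\omega_\phi I)\delta_i^{r+1}. \tag{10}$$

Hence $\|x(\phi)-y^M\|^2\le Cc_\phi^{M+1}+o(1)$, with $C$ independent of $d$ and $M$. Sum the increments up to $M$, let $d\to\infty$, and then let $M\to\infty$. This gives (7) and (8). ∎

For $\phi(a)=a$ we drop the subscripts and write $\omega$, $T$, $c$ and $V=\nu(T(1-T))$. Then $x(\phi)=x^*$, so (7) with $r=0$ shows that $b^2$ exists and that

$$c=\frac{b^2}{b^2+s^2}=\frac{\chi}{1+\chi},\qquad 1+\chi=\frac{n-1}{n^2V}. \tag{11}$$

### B. The Optimal Error After $R$ Rounds

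*Definition 1 (Protocol):* Worker $i$ knows $A_i$. All minima $x_j^*$, all spectra $\Lambda_j$ and all random coins are public. In each of $R$ rounds, the workers simultaneously broadcast messages. Each message is an arbitrary measurable function of the sender's matrix, the public data and all earlier messages. The server then outputs a function $\tilde x$ of the transcript and the public data. The protocol uses $N$ bits if, for each value of the coins, the transcript takes at most $2^N$ values.

*Lemma 3 (Long Words Cannot Be Predicted):* Under Assumption 1, let $S_i=F_i(A_i)$ be centered, let $v$ be bounded and deterministic, and let $w$ be a fixed word of length $m>R$. If $\tilde x$ is a bounded output of an $R$-round protocol with $N=o(d^2)$ bits, then $\langle\tilde x,S_wv\rangle\to0$.

*Proof:* Rescale so that $\|S_i\|,\|v\|,\|\tilde x\|\le1$, and write $S_i=O_iD_iO_i^T$. Our estimates depend on the protocol only through $N$, so we may fix the coins. Add empty rounds until there are $m-1$.

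*Step 1: Publish the partial products.* Let $Q$ round each coordinate toward zero to a multiple of $1/d$. Define

$$u_0=v,\qquad g_r=S_{i_r}u_{r-1},\qquad u_r=Q(g_r).$$

All these vectors have norm at most one, and $\|g_m-S_wv\|\le m/\sqrt d$. Let worker $i_r$ append $u_r$ to its message in round $r$, for $r\le m-1$. The new protocol uses at most $N'=N+md\log_2(2d+1)=o(d^2)$ bits.

Let $\Pi_r$ be its transcript after round $r$. Each event $\{\Pi_r=\pi\}$ is a product set in $(O_1,\dots,O_n)$. The $O_i$ are therefore independent given $\Pi_r$.

Put $k=\lceil\sqrt{N'}\rceil$, so that $k=o(d)$ and $N'=o(dk)$. Define

$$\epsilon_r=\max_P\big(\mathbb E\|P(\Pi_{r-1})\,g_r\|^2\big)^{1/2},$$

where $P$ maps transcripts to orthogonal projections of rank at most $k$. The projection onto $\tilde x$ is such a map for $r=m$. It thus suffices to prove that $\epsilon_m\to0$.

*Step 2: A fixed projection.* Fix a unit vector $z$ and a projection $P$ of rank at most $k$. The law of $S_iz$ is invariant under orthogonal maps that fix $z$. Also,

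$$\mathbb E(z^TS_iz)^2=\frac{(\operatorname{tr}D_i)^2+2\operatorname{tr}D_i^2}{d(d+2)}.$$

Splitting $S_iz$ along $z$ and $z^\perp$ gives

$$\mathbb E\|PS_iz\|^2\le\sigma^2:=\max_j\Big(\frac{\operatorname{tr}D_j}d\Big)^2+\frac{k+2}{d-1}=o(1). \tag{12}$$

In particular, $\epsilon_1\le\sigma$.

*Step 3: From $r$ to $r+1$.* Let $j=i_{r+1}$, and let $Y$ consist of $\Pi_{r-1}$ and the message of worker $j$ in round $r$. By the product structure, the law of $O_j$ given $\Pi_r$ depends only on $Y$. The maximum defining $\epsilon_{r+1}$ is attained by projecting onto $k$ leading eigenvectors of $\mathbb E[S_ju_ru_r^TS_j\mid\Pi_r]$. The maximizer can therefore be written as $P(Y,u_r)$.

Given $\Pi_{r-1}=\pi$, the vector $g_r$ is a function of $O_{i_r}$. Since $i_r\ne j$, it is conditionally independent of $(O_j,Y)$. Let $\mathcal L_\pi$ be its conditional law.

Let $P_\pi$ project onto $k$ leading eigenvectors of $\int gg^Td\mathcal L_\pi$, and write $g^\perp=(I-P_\pi)g$. This matrix has trace at most one, so

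$$\int g^\perp(g^\perp)^T\,d\mathcal L_\pi\preceq\frac1kI. \tag{13}$$

For each value $y$ of $Y$, with first component $\pi$, define the deterministic function

$$\Phi_y(O)=\Big(\int\big\|P(y,Q(g))\,OD_jO^Tg^\perp\big\|^2\,d\mathcal L_\pi(g)\Big)^{1/2}.$$

Decompose $u_r=(u_r-g_r)+P_\pi g_r+g_r^\perp$. Minkowski's inequality and conditional independence give

$$\epsilon_{r+1}\le d^{-1/2}+\epsilon_r+\big(\mathbb E\,\Phi_Y(O_j)^2\big)^{1/2}. \tag{14}$$

Now bound $\Phi_Y$ by $\max_y\Phi_y$, and recall that $O_j$ is unconditionally uniform. For each $y$, (12) gives $\mathbb E\Phi_y(O_j)\le\sigma$. By (13),

$$|\Phi_y(O)-\Phi_y(O')|\le\frac{\|OD_jO^T-O'D_jO'^T\|_F}{\sqrt k}\le\frac{2\|O-O'\|_F}{\sqrt k}.$$

Hence (F2) and a union bound give, for every fixed $t>0$,

$$\mathbb P\Big(\max_y\Phi_y(O_j)\ge\sigma+t\Big)\le2^{N'}e^{-c_0dkt^2/4}\to0.$$

Since $\Phi_y\le1$, the last term of (14) tends to zero. Induction gives $\epsilon_m\to0$. ∎

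---

**Algorithm 1:** Expectation propagation with a scalar precision

**Input:** $R$, and $\omega$ such that $\int\frac a{a+\omega}\,d\nu(a)=\frac1n$

1. First aggregation: set $z_i\leftarrow x_i^*$ and $y^0\leftarrow\frac1n\sum_iz_i$.
2. For $r=0,\dots,R-1$:
   - Each worker sets $p_i\leftarrow(ny^r-z_i)/(n-1)$.
   - It computes $x_i\leftarrow\arg\min_x\ f_i(x)+\frac\omega2\|x-p_i\|^2$.
   - It updates $z_i\leftarrow z_i+n(x_i-y^r)$ and sends $z_i$.
   - The server broadcasts $y^{r+1}\leftarrow\frac1n\sum_iz_i$.

**Output:** $y^R$

---

*Theorem 1:* Under Assumptions 1 and 2, fix $R\ge0$ and let

$$E_R=b^2\Big(\frac{b^2}{b^2+s^2}\Big)^R. \tag{15}$$

(a) Algorithm 1 satisfies $\|y^R-x^*\|^2\to E_R$. This remains true when its messages are rounded to $O(d\log d)$ bits.

(b) Every sequence of $R$-round protocols with $o(d^2)$ bits satisfies, for all $\epsilon>0$,

$$\mathbb P\big(\|\tilde x-x^*\|^2\le E_R-\epsilon\big)\to0.$$

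*Proof:* (a) We check that Algorithm 1 is (6) for $\phi(a)=a$, with $z_i=x_i^*+n\xi_i^r$. Indeed, $x_i^*-p_i=\frac n{n-1}e_i$, so

$$x_i^*-x_i=\omega(A_i+\omega I)^{-1}(x_i^*-p_i)=(I-S_i)e_i.$$

Thus $x_i-y^r=\xi_i^{r+1}-\xi_i^r$, as required. Now apply (7) and (11). The iterates are bounded and the updates are Lipschitz, uniformly in $d$. Rounding the messages to multiples of $1/d$ therefore changes the output by $O(d^{-1/2})$.

(b) Since $\|x^*\|\le(L/\mu)\max_i\|x_i^*\|$, we may project $\tilde x$ onto a fixed ball without increasing its error. Fix $M>R$. By (9), $y^M-y^R$ is a finite sum of terms $\pm S_wv_{i_1}$ with $|w|>R$. It is asymptotically orthogonal to $\tilde x$ by Lemma 3, and to $y^R$ by Lemma 1. Therefore

$$\|\tilde x-y^M\|^2=\|\tilde x-y^R\|^2+s^2\sum_{m=R+1}^Mc^m+o(1).$$

By (10), $\|x^*-y^M\|^2\le Cc^{M+1}+o(1)$. Since $s^2\sum_{m>R}c^m=E_R$, taking $M$ large proves the claim. ∎

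*Remark 1 (Meaning of the Formula):* For $\chi>0$, reducing the limiting error from $b$ to $\epsilon b$ takes exactly $\lceil2\ln(1/\epsilon)/\ln(1+1/\chi)\rceil$ rounds. If the minima are private, at most one more round is needed, for the first aggregation. Two problems with the same $b$ and $s$ have the same optimal error at every round, however different their condition numbers are.

The same argument covers unequal spectra. Choose $G>0$ and $\omega_i>0$ such that

$$\int\frac{d\nu_i(a)}{a+\omega_i}=G\ \text{ for all }i,\qquad\sum_it_i=1,\quad\text{where }t_i=1-\omega_iG=\int\frac{a\,d\nu_i(a)}{a+\omega_i}.$$

Such a choice exists. As $G$ increases from $0$ to $\min_i\int a^{-1}d\nu_i$, the sum $\sum_it_i$ increases continuously from $0$ to a value above $1$. Let

$$F_i(a)=1-\frac1{G(a+\omega_i)},\qquad q_i=\nu_i(F_i^2),\qquad x_c=\sum_it_ix_i^*.$$

*Theorem 2 (Unequal Spectra):* Under Assumption 1 alone, Theorem 1(b) holds with

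$$E_R=\sum_{m>R}\ \sum_{|w|=m}q_{i_1}\cdots q_{i_m}\lim\|x_{i_1}^*-x_c\|^2.$$

This error is attained by $R$ rounds of (6), with $S_i=F_i(A_i)$ and with $x_c$ in place of $x_{\rm avg}$, including in the $v_i$.

*Proof:* The $S_i$ are centered, and (9) is unchanged. We now have

$$e_i=G(A_i+\omega_iI)(x_i^*-y^r-\delta_i^{r+1}),\qquad\sum_ie_i=\sum_iG\omega_i(x_i^*-y^r).$$

So (10) holds with $B_i=A_i$ and with $\omega_i$ in place of $\omega_\phi$.

Since $F_i(a)=\big(\frac a{a+\omega_i}-t_i\big)/(1-t_i)$, there is $\vartheta<1$ with $q_i\le\vartheta t_i/(1-t_i)$ for all $i$. The numbers $t_j/(1-t_i)$, $j\ne i$, are transition probabilities. Hence

$$\sum_{|w|=m}q_{i_1}\cdots q_{i_m}\le\vartheta^m\max_i\frac1{1-t_i}.$$

The increments thus decay geometrically. The proofs of (7) and Theorem 1(b) apply with $s^2c^m$ replaced by the $m$th term of the series. ∎

### C. The Convergence Point of FedAvg

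*Theorem 3:* Under Assumptions 1 and 2, fix $0<\gamma\le1/L$ and $1\le K'\le K$. Then

$$\lim\|\hat x_K-x^*\|^2=s^2\Big[\frac1{1-c_{\phi_K}}-\frac2{1-c(\phi_K,\phi_1)}+\frac1{1-c}\Big], \tag{16}$$

$$\lim\big(\|\hat x_K-\hat x_{K'}\|^2+\|\hat x_K-x_{\rm avg}\|^2\big)\le\lim\|\hat x_{K'}-x_{\rm avg}\|^2. \tag{17}$$

In particular, $\lim\|\hat x_K-x^*\|\le b$ for every $K$.

*Proof:* Equation (16) follows from (8). With $t=1-\gamma a$, the ratio

$$\frac{\phi_{K'}(a)}{\phi_K(a)}=\frac{1+t+\dots+t^{K'-1}}{1+t+\dots+t^{K-1}}$$

is nondecreasing in $a$. So there is $a_0\in[\mu,L]$ such that $D=T_{\phi_{K'}}-T_{\phi_K}$ is nonpositive below $a_0$ and nonnegative above it. Moreover, $\nu(D)=0$ and $T_{\phi_K}$ is increasing. Hence

$$\nu(D\,T_{\phi_K})=\nu\big(D\,(T_{\phi_K}-T_{\phi_K}(a_0))\big)\ge0.$$

This says that $c(\phi_{K'},\phi_K)\ge c_{\phi_K}$. By (8), $\lim\langle\hat x_{K'}-\hat x_K,\hat x_K-x_{\rm avg}\rangle\ge0$, which is (17). The last claim is the case $K'=1$. ∎

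*Remark 2 (The Bound of [1] Holds in This Model):* The inequality that failed in Section III is recovered in a stronger form. In the limit, the convergence point lies in the ball whose diameter joins $x^*$ to $x_{\rm avg}$.

### D. The Rounds of FedAvg and the Two-Stage Learning Rates

*Lemma 4:* Let $\chi_\phi=c_\phi/(1-c_\phi)$, and let $\kappa_\phi$ be the ratio of the largest to the smallest value of $\phi$ on the support of $\nu$. Then $n\chi_\phi^2\le\kappa_\phi-1$.

*Proof:* Let $T_-$ and $T_+$ be the extreme values of $T_\phi$ on the support. The quantity $\nu(T_\phi(1-T_\phi))=\frac{n-1}{n^2(1+\chi_\phi)}$ is at least $T_-\frac{n-1}n$ and at least $\frac{1-T_+}n$. Hence

$$\kappa_\phi=\frac{T_+}{1-T_+}\cdot\frac{1-T_-}{T_-}\ge\frac{1+n\chi_\phi}{n-1}\,(n-1+n\chi_\phi)\ge1+n\chi_\phi^2.\qquad∎$$

*Theorem 4:* Under Assumptions 1 and 2, run (3) from $\bar x^0=x_{\rm avg}$, with $R\ge1$, $K$, $0<\gamma\le1/L$ and $\eta>0$ independent of $d$. Let $\bar B=\frac1n\sum_i\phi_K(A_i)$.

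(a) If $\eta\le\max\{1,n/26\}$, $\eta R\ge576n(1+\chi)^2$ and $\gamma K=\omega^{-1}\sqrt{n/(\eta R)}$, then

$$\|\bar x^R-x^*\|^2\le1872\,\frac{n(1+\chi)^3s^2}{\eta R}+o(1). \tag{18}$$

(b) Suppose that the iteration is *stable*, meaning that $\eta\bar B\preceq2I$ with probability tending to one. If

$$R<\frac{n\chi^2}{1296\min\{\eta,2n\}},$$

then $\|\bar x^R-x^*\|>b/2$ with probability tending to one.

*Proof:* Put $\lambda=1/(\eta R)$ and $h=\hat x_K-x_{\rm avg}$. From (3), (4) and $\sum_iv_i=0$,

$$\bar x^R-x_{\rm avg}=\big(I-(I-\eta\bar B)^R\big)h,\qquad x(\phi_K+\lambda)-x_{\rm avg}=\bar B(\bar B+\lambda I)^{-1}h. \tag{19}$$

Both parts compare these two expressions.

*Part (a), Step 1: Stability.* Let $\theta=\sqrt{n\lambda}$ and $\epsilon=4(1+\chi)\theta\le1/6$. We claim that $\eta\bar B\preceq I$ with probability tending to one. This is immediate if $\eta\le1$.

Otherwise, note that $\phi_K(a)\le\min\{1,a/\omega\}\le2T(a)$. So $B_i=\phi_K(A_i)$ satisfies $\sum_i\operatorname{tr}B_i\le(2+o(1))d$. For a fixed unit vector $u$, the vector $O_i^Tu$ is distributed as a normalized standard Gaussian vector. Jensen's inequality over the Gaussian's squared norm gives

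$$\mathbb Ee^{\frac d4u^TB_iu}\le\det(I-B_i/2)^{-1/2}\le e^{\operatorname{tr}B_i/2}.$$

Thus $\mathbb P(\sum_iu^TB_iu\ge13)\le e^{-(9/4-o(1))d}$. Since $\ln9<9/4$, a $1/4$-net of size $9^d$ gives $\|\sum_iB_i\|\le26$ with probability tending to one. This proves the claim.

For $0\le\eta\beta\le1$ we have $(1-\eta\beta)^R\le\lambda/(\beta+\lambda)$. So (19) gives $\|\bar x^R-\hat x_K\|\le\|x(\phi_K+\lambda)-\hat x_K\|$, and hence

$$\|\bar x^R-x^*\|\le\|x(\phi_K+\lambda)-x^*\|+2\|x(\phi_K)-x^*\|. \tag{20}$$

*Step 2: Perturbation of the weights.* Let $\psi$ be either $\phi_K/(\gamma K)$ or $(\phi_K+\lambda)/(\gamma K)$. This scaling does not change (4). In both cases,

$$\frac a{1+\theta a/\omega}\le\psi(a)\le a+\frac{\omega\theta}n.$$

So $\tilde T=\psi/(\psi+\omega)$ satisfies $-\theta T\le\tilde T-T\le\theta/n$. By (11), $V\ge1/(2n(1+\chi))$, and therefore

$$\sup|\tilde T-T|\le\epsilon,\qquad\nu(|\tilde T-T|)\le2\theta/n\le\epsilon V.$$

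The difference

$$T_\psi-\tilde T=(\omega/\omega_\psi-1)\,\tilde T(1-T_\psi)$$

has constant sign, and $\nu(T_\psi)=\nu(T)$. Thus $\nu(|T_\psi-\tilde T|)\le\epsilon V$ and $\nu(|T_\psi-T|)\le2\epsilon V$. It follows that $\nu(\tilde T(1-T_\psi))\ge(1-3\epsilon)V\ge V/2$. Hence $|\omega/\omega_\psi-1|\le2\epsilon$ and $\sup|T_\psi-T|\le3\epsilon$.

Write $\nu(T_\psi(1-T_\psi))=(1+p)V$ and $\nu((T_\psi-T)^2)=qV$. The preceding bounds give $|p|\le2\epsilon\le1/3$ and $q\le6\epsilon^2$. Also, $2\nu(T(1-T_\psi))=(2+p+q)V$. By (5) and (8),

$$\frac{\lim\|x(\psi)-x^*\|^2}{s^2(1+\chi)}=1+\frac1{1+p}-\frac4{2+p+q}\le\frac{p^2}{(1+p)(2+p)}+\frac{4q}{(2+p)^2}\le13\epsilon^2.$$

Substituting into (20) gives (18), since $9\cdot13\cdot16=1872$.

*Part (b).* For $0\le\eta\beta\le2$,

$$|1-(1-\eta\beta)^R|\le\min\{2,\beta/\lambda\}\le\frac{3\beta}{\beta+\lambda}.$$

By (19) and (8), $\|\bar x^R-x_{\rm avg}\|^2\le9s^2\chi_{\phi_K+\lambda}+o(1)$.

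Since $\phi_K\le1$ and $\phi_K(A_1)\preceq n\bar B$, stability gives $\eta\phi_K\le\min\{\eta,2n\}$ on the support of $\nu$. Lemma 4 now yields

$$n\chi_{\phi_K+\lambda}^2\le R\min\{\eta,2n\}<n\chi^2/36^2.$$

So $9s^2\chi_{\phi_K+\lambda}<b^2/4$, and the triangle inequality completes the proof. ∎

*Remark 3 (What the Global Learning Rate Buys):* For $\chi\ge1$, Theorems 1 and 4 give the following numbers of rounds to halve the error of $x_{\rm avg}$. Both the upper and the lower bounds hold for every spectrum $\nu$, with absolute constants.

| Method | Rounds |
|---|---|
| FedAvg, best constant $\gamma,K$, with $\eta=1$ | $\Theta(n\chi^2)$ |
| FedAvg, best stable constant $\gamma,K,\eta$ | $\Theta(\chi^2)$ |
| Best protocol with $o(d^2)$ bits | $\Theta(\chi)$ |

## V. Examples

We evaluate the theory on two spectra. The first shows that $\chi$ can stay bounded while the condition number grows.

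*Corollary 1 (Power-Law Spectra):* Under Assumptions 1 and 2, let $\nu$ be the law of $a(u)=\min\{u^{-\alpha},\kappa\}$, where $u$ is uniform on $(0,1]$, $\alpha>0$ and $\kappa>1$. Then $\chi\le\alpha$ for all $\kappa$ and $n$.

*Proof:* The function $t(u)=T(a(u))$ is nonincreasing and satisfies $-ut'(u)\le\alpha t(u)(1-t(u))$ almost everywhere. Integration by parts gives $1/n-t(1)\le\alpha V$. Also, $V\ge t(1)(n-1)/n$. So $1/n\le(\alpha+\frac n{n-1})V$, and (11) gives $\chi\le\alpha(n-1)/n$. ∎

For $\alpha=1$, each round of Algorithm 1 therefore at least halves the limiting squared error. Hessian similarity does not explain this. Testing on a top eigenvector of $A_1$ gives $\|A_1-A_2\|\ge\kappa-\int a\,d\nu-o(1)$, and $\kappa-\int a\,d\nu$ is asymptotic to $\kappa$ as $\kappa$ grows.

*Corollary 2 (A Worst-Case Bound for Unrestricted Protocols):* Fix $R$ and $0<\mu<L$, and let $\kappa=L/\mu$. There are random two-worker quadratic problems with $\mu I\preceq A_i\preceq LI$ and $\lim\|x^*\|>0$ on which every $R$-round protocol with $o(d^2)$ bits satisfies

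$$\|\tilde x-x^*\|\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^R\|x^*\|-o(1).$$

*Proof:* Let $\nu$ put mass $1/2$ on each of $\mu$ and $L$, and let $x_1^*=-x_2^*$ be a unit vector. Then $x_{\rm avg}=0$, $\omega=\sqrt{\mu L}$ and $c=\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^2$. Apply Theorem 1(b). ∎

With $L=\mu+\delta$, these problems satisfy $\|A_1-A_2\|\le\delta$. For $\delta\ge\mu$, relative error $\epsilon$ thus requires $\Omega(\sqrt{\delta/\mu}\log(1/\epsilon))$ rounds. This is the rate of [3], with the span restriction replaced by a budget of $o(d^2)$ bits.

## VI. Conclusion

For high-dimensional quadratics with independent random eigenbases and a common spectrum, the two distances $b$ and $s$ give the exact optimal error after every fixed number of rounds. When $b\ge s$, they and $n$ also give the order of the rounds that FedAvg needs to halve the one-shot error, with or without two-stage learning rates. This confirms the proposal of [1] in that model.

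The results are limits, and the dimension needed to approach them may depend on $L/\mu$, $n$ and $R$. They do not cover workers with partly shared eigenvectors, stochastic gradients or non-quadratic objectives.
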